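# Belief Updating with Several Selectors: The Optimal Exponential Base for Stable Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Domshlak and Shimony showed that one selector variable can be added to a singly connected Bayes network without losing linear-time belief updating. For $m$ selectors and $n$ nodes, they predicted a cost of $nK^m$ with a small constant $K$. We determine the best $K$ for independent selectors, assuming bounded in-degree and domain size. Our model is division-free arithmetic circuits with bounded relative error under rounding, which receive the probabilities of single-selector events as inputs. It includes all sum-product circuits.

For directed-path singly connected networks with null evidence, the cost is $\min\{n3^m,n^22^m\}$ up to a factor $2^{O(\log^2 m)}$, and $K=3$ is both attainable and optimal. For polytrees with conjunctive evidence, the cost is $n2^{m+\Theta(\log^2 m)}$ once $n\ge 2^{\sqrt m}$, so every $K>2$ is attainable but $K=2$ is not. The lower bounds use no complexity assumptions. They do need the accuracy requirement, since without it $O(nm^22^m)$ operations suffice for both topologies.

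## 1. Introduction

Much of the work on exact inference in Bayes networks (BNs) seeks to enlarge the class of networks that can be updated as cheaply as polytrees [13]. Domshlak and Shimony [7] did so for networks with a *selector*, a variable that may be a parent of every node, but forces at most one node in each of its states. Conditioning on the selector takes quadratic time. They obtained linear time when the rest of the network is directed-path singly connected (DP-singly connected) and there is no evidence, and also when it is a polytree with conjunctive evidence.

A selector describes one action of a user, so predicting the effect of $m$ actions calls for $m$ selectors. Conditioning then costs $O(n^{m+1})$. Section 5.3 of [7] suggests that $nK^m$ should be possible for some small constant $K$. We ask how small $K$ can be.

The natural extension of their algorithm keeps one message for each subset of the selectors, and combines messages by subset convolution. This gives $K=3$. Fast subset convolution [2] lowers the base to 2, up to a polynomial factor, but it obtains probabilities by cancellation. We study circuits that keep a bounded relative error under rounding, and call them *stable*. For such circuits the two topologies have different optimal bases.

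| Topology | Worst-case size of stable circuits | $O(nK^m)$ is possible |
|---|---|---|
| DP-singly connected, null evidence | $\min\{n3^m,n^22^m\}\cdot 2^{\pm O(\log^2m)}$, for $n\ge10m$ | exactly when $K\ge3$ |
| Polytree, conjunctive evidence | $n2^{m+\Theta(\log^2 m)}$, for $n\ge2^{\sqrt m}$ | exactly when $K>2$ |

The first row says that two strategies are essentially optimal between them. One may share messages among all the marginals and pay $3^m$ per node, or compute each marginal separately and pay about $n2^m$ for it. The second row says that the $3^m$ cost can be avoided on polytrees, but only at a quasi-polynomial overhead above $2^m$. Both lower bounds hold for networks with fixed deterministic tables and no evidence.

Section 2 defines the problem and the circuit model. Section 3 treats DP-singly connected networks, and Section 4 treats polytrees. Section 5 discusses the scope of the results and earlier work. The two longer proofs are in the Appendix.

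## 2. Problem Definition

We follow the notation of [7]. The network has $n$ ordinary variables. A variable $X$ has domain $D(X)$, ordinary parents $Pa(X)$, and conditional probability table (CPT) $M_X$. Domains are disjoint. In-degrees and domain sizes are bounded by a constant, taken to be at least 3, on which the hidden constants may depend.

There are $m\ge2$ further root nodes $S_1,\dots,S_m$, the selectors. They are independent, and each has its own prior on $\bigcup_X D(X)\cup\{\perp\}$. The state $S_i=x\in D(X)$ forces $X=x$, and the state $\perp$ forces nothing. An unforced variable follows its CPT. If several selectors choose the same variable, the one with the highest index prevails. The lower bounds do not depend on this rule, as they involve no conflicting selections.

Topology always refers to the graph without the selectors. A *polytree* has at most one undirected path between any two nodes. A *DP-singly connected* graph has at most one directed path between any two nodes. Write $A(X)$ for the set consisting of $X$ and its ancestors. A graph is DP-singly connected exactly when, for every $X$, the sets $A(U)$ with $U\in Pa(X)$ are pairwise disjoint.

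The task is to compute $P(X=x,E)$ for all $X$ and $x$, where $E$ is the evidence. Posteriors follow by a final normalization.

### 2.1 Stable circuits

A *circuit* is built for a given network structure. Its inputs are the CPT entries, the evidence indicators, real constants, and the numbers $P(S_i\in\mathcal A)$ for every $i$ and every set $\mathcal A$ of states of $S_i$. Thus aggregated selection events, such as those used in [7], are available at no charge.

The operation gates are binary $+$, $-$ and $\times$, and their number is the *size* of the circuit. The two operands of $+$ or $-$ are distinct gates, which is no loss of generality. A circuit is *positive* if it has no subtractions and no negative constants.

To model rounding, multiply the value of every gate $g$, including inputs and constants, by $1+\delta_g$ before it is used. A circuit is *stable* if there exist $\kappa\ge1$ and $0<\eta<1$ with the following property. For all legal parameters and all choices $|\delta_g|\le\eta$, each output lies between $P/\kappa$ and $\kappa P$, where $P$ is the probability it should compute.

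The numbers $\kappa$ and $\eta$ may depend on the circuit in any way. Every correct positive circuit is stable, by induction on its gates. So is every positive circuit that is correct within some finite factor.

### 2.2 Slot networks

Our hard instances share a common form. A *slot network* has deterministic CPTs and some designated *query* nodes. Certain root nodes, called *slots*, have value 0 unless they are forced. We use only priors under which each selector forces a slot to 1 or forces nothing. The slots are partitioned into *blocks*.

A *shape* is a pair $(Y,Q)$, where $Y$ is a query and $Q$ is a set of at most $m$ slots whose forcing makes $Y=1$. We require that every such $Q$ have exactly $m$ slots and be a union of blocks.

An *atom* $(i,s)$ is the event that $S_i$ forces slot $s$. An *explanation* is a shape $(Y,Q)$ together with a bijection between the selectors and $Q$. We write it as a set consisting of the name $Y$ and $m$ atoms. Then

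$$P(Y=1)=\sum_{\xi\text{ explains }Y}\ \prod_{(i,s)\in\xi}P(S_i\text{ forces }s).\tag{1}$$

The following lemma, proved in the Appendix, reduces the lower bounds to counting.

**Lemma 1** *Suppose that a stable circuit computes $P(Y=1)$ for every query of a slot network. The explanations can be partitioned into classes, at most one per multiplication gate, and each explanation $\xi$ can be cut into parts $\xi_1,\xi_2,\xi_3$, so that every class $\mathcal C$ has the following properties.*

*(a) Each part has at most $m/2$ atoms. The query name is in the same part in all members. For $\xi,\xi'\in\mathcal C$ and $a\in\{1,2,3\}$, the multiset obtained from $\xi$ by replacing $\xi_a$ with $\xi'_a$ is an explanation.*

*(b) The set of selectors occurring in part $a$ is the same in all members. If its size is $t_a$, then*

$$\Lambda:=\frac{m!}{t_1!\,t_2!\,t_3!}\ \ge\ \frac{2^{m+\min_a t_a}}{(m+1)^2}.$$

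*(c) Call a block divided if its slots occur in more than one part. A block that is divided in one member is divided in the same way in all members.*

*(d) Fix a shape with $\beta$ blocks. Let $\nu$ be the number of ways in which members with this shape distribute its slots among the parts. Then $\nu\le3^\beta$, and $\mathcal C$ contains at most a fraction $\nu/\Lambda$ of the explanations with this shape.*

*(e) If the network is a disjoint union of slot networks, all members come from the same one.*

## 3. DP-singly-connected+Selectors with Null Evidence

### 3.1 Upper bound

Let $R=\mathbb R[z_1,\dots,z_m]/(z_1^2,\dots,z_m^2)$. An element of $R$ has one coefficient for each set of selectors. The relation $z_i^2=0$ expresses mutual exclusion among the states of $S_i$. Multiplication in $R$ is subset convolution. It takes $O(3^m)$ positive operations directly, or $O(m^22^m)$ ring operations by [2].

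For each variable $X$, define a table with entries in $R$:

$$\widehat M_X(x|\mathbf v)=M_X(x|\mathbf v)+\sum_{i=1}^m P(S_i=x)\,z_i\prod_{j<i}\bigl(1+P(S_j\in D(X))\,z_j\bigr).\tag{2}$$

For nonempty $T$, the coefficient of $\prod_{i\in T}z_i$ is the probability that all the selectors in $T$ choose $X$ and the last of them chooses $x$.

Let $A$ be a set of variables closed under taking parents. Let $o_i(A)$ be the probability that $S_i$ chooses no variable of $A$. For an assignment $\mathbf a$ to $A$,

$$P(\mathbf a)=[z_1\cdots z_m]\ \prod_{i=1}^m\bigl(1+o_i(A)z_i\bigr)\prod_{X\in A}\widehat M_X\bigl(\mathbf a(X)\,|\,\mathbf a(Pa(X))\bigr),\tag{3}$$

where the brackets extract a coefficient. Indeed, this coefficient sums over all ways of sending each selector to one variable of $A$ or to none.

Now define messages in topological order:

$$F_X(x)=\sum_{\mathbf v}\widehat M_X(x|\mathbf v)\prod_{U\in Pa(X)}F_U(\mathbf v(U)).\tag{4}$$

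The sets $A(U)$ are disjoint. Hence $F_X(x)$ is the sum of the last product in Eq. 3 over all assignments to $A(X)$ with $X=x$, and

$$P(X=x)=[z_1\cdots z_m]\ F_X(x)\prod_{i=1}^m\bigl(1+o_i(A(X))z_i\bigr).\tag{5}$$

**Theorem 1** *With null evidence, all marginals of a DP-singly connected network with $m$ selectors are computed by a positive circuit of size $O(n3^m)$. They are also computed by a circuit with subtraction of size $O(nm^22^m)$.*

**Proof:** Eq. 2 takes $O(m2^m)$ operations per node. Eqs. 4 and 5 take $O(1)$ products in $R$ and $O(m2^m)$ further operations per node. □

The numbers $o_i(A(X))$ are inputs in our model. They are the quantities $P(\overline H)$ of [7], where they are obtained with $O(n)$ additions and subtractions per selector.

### 3.2 Lower bound

Let $m\ge5$, and write $m=k_1+k_2+k_3$ with the $k_c$ as equal as possible. Let $w=2^\ell$, where $0\le\ell\le m$. Inner products are taken modulo 2.

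For each *colour* $c\in\{1,2,3\}$, create $w$ blocks of $k_c$ slots, labelled by the vectors $x\in\{0,1\}^\ell$. The *output* of a block is the AND of its slots, computed by a chain of binary nodes. For every $j\in\{0,1\}^\ell$ there is a query

$$Y_j=\bigwedge_{c=1}^3\ \bigvee_{x:\ \langle j,x\rangle=0}(\text{output of block }x\text{ of colour }c).\tag{6}$$

The disjunctions of one colour share a butterfly network. It has a node $O(u,v,b)$ for every bit $b$ and all binary strings $u,v$ of total length $\ell$. When $u$ is empty, $O(u,x,0)$ is the output of block $x$, and $O(u,x,1)$ is a root with constant value 0. For a bit $a$, put

$$O(ua,v,b)=O(u,0v,b)\vee O(u,1v,b\oplus a).$$

By induction, $O(u,v,b)$ is the OR of the outputs of the blocks $x'v$ with $\langle u,x'\rangle=b$. Taking $u=j$ and $b=0$ gives the disjunction in Eq. 6. Two binary AND nodes then give $Y_j$.

The two parents of $O(ua,v,b)$ have disjoint ancestor sets, because the labels of their ancestors end in $0v$ and $1v$ respectively. Different colours share no nodes before the final ANDs. The network is therefore DP-singly connected. It has at most $2mw+6\ell w+2w\le10mw$ nodes.

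This is a slot network. Its shapes correspond to the tuples $(j,x_1,x_2,x_3)$ with $\langle j,x_c\rangle=0$ for all $c$, and there are at least $w^4/8$ of them.

**Theorem 2** *For $m\ge5$ and $n\ge10m$, there is an $n$-node DP-singly connected network, with binary variables, in-degree at most 2 and deterministic CPTs, for which every stable circuit computing the null-evidence marginals has size*

$$\Omega\!\left(\min\{n3^m,\ n^22^m\}/m^4\right).$$

**Proof:** Apply Lemma 1 to the network above, and fix a class $\mathcal C$. Let $J$ be the set of vectors $j$ occurring in its members, and let $I_c$ be the set of vectors $x_c$.

Every explanation has exactly $k_c$ slots of colour $c$. By (a), the number of them in each part is the same in all members. So either the block of colour $c$ is divided, or the colour lies wholly in one part, the same for all members. Call a colour *detached* unless it lies wholly in the part that holds the query name. We claim that a detached colour satisfies

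$$|I_c|\,|J|\le w.\tag{7}$$

If its block is divided, then $|I_c|=1$ by (c). Otherwise, exchanging the part that contains this colour shows that $\langle j,x\rangle=0$ for all $j\in J$ and $x\in I_c$. The spans of $J$ and $I_c$ then have dimensions summing to at most $\ell$, which proves Eq. 7.

Since $m\ge5$, two colours together have more than $m/2$ slots. No part contains two whole colours, so at least two colours are detached. There are two cases.

1. No block is divided. Then each part holds one colour, so $\Lambda=m!/(k_1!k_2!k_3!)$. This is the largest trinomial coefficient, and hence $\Lambda\ge3^m/(m+1)^2$. By Eq. 7, at most $w^3$ shapes occur in $\mathcal C$.

2. Some block is divided. Its label is fixed, and Eq. 7 applies to another colour. So at most $w^2$ shapes occur in $\mathcal C$. By (b), $\Lambda\ge2^m/(m+1)^2$.

By (d) with $\beta=3$, the fraction of all explanations that lie in $\mathcal C$ is at most

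$$\frac{8\cdot27\,(m+1)^2}{\min\{w3^m,\ w^22^m\}}.$$

Now let $w$ be the largest power of two not exceeding $\min\{2^m,n/(10m)\}$. Take $\lfloor n/(10mw)\rfloor$ disjoint copies of the network, and pad with isolated nodes. By (e), the number of classes is

$$\Omega\bigl(n\min\{3^m,w2^m\}/m^3\bigr).$$

The theorem follows because $w\ge\min\{2^m,n/(20m)\}$. □

Taking $n=2^m$ rules out every $K<3$. The term $n^22^m$ is matched in the next section.

## 4. Polytree+Selectors with Conjunctive Evidence

### 4.1 Upper bound

A general product in $R$ costs $O(3^m)$ positive operations, but multiplication by a single $z_i$ involves only $2^m$ coefficients. We arrange the computation so that general products are rare.

Introduce an evidence indicator $\lambda_X(x)$ for each value, and let

$$f(\lambda)=\sum_{\mathbf a}P(\mathbf a)\prod_X\lambda_X(\mathbf a(X)).$$

At the indicator values of $E$, we have $P(X=x,E)=\lambda_X(x)\,\partial f/\partial\lambda_X(x)$ [5]. Reverse-mode differentiation turns a circuit for $f$ into one for all its first derivatives, with a constant-factor increase in size [1]. It preserves positivity. So it is enough to compute $f$.

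By Eq. 3, this reduces, with $O(m2^m)$ extra operations, to computing $\sum_{\mathbf a}\prod_X\lambda_X\widehat M_X$ in $R$. The factor graph of this sum is a forest. Replace each variable by a path of equality tables, and link the components in a chain by edges carrying a one-valued index. The result is a tree with $O(n)$ nodes and bounded degree. Each edge carries an index of bounded range, and each node carries a table over $R$. We need the sum, over all indices, of the product of the table entries.

**Clusters.** A *cluster* is a single node, or a connected set of nodes with at most two outgoing edges. Every cluster with $s\ge2$ nodes can be partitioned into $O(1)$ clusters of size at most $s/2$, as follows. Remove a centroid. At most one remaining component has three outgoing edges. In that component, also remove the median of the inner endpoints of those three edges. The removed nodes and the remaining components are the required clusters.

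Applying this recursively to the whole tree gives a hierarchy of $O(n)$ clusters. The *table* of a cluster is obtained by multiplying the tables of its nodes and summing out the internal indices. It has $O(1)$ entries. Each entry is a sum of $O(1)$ products, with one factor from the table of each child cluster.

Call a cluster *small* if it has at most $2^m$ nodes. For each $j\ge0$, the clusters with size in $(2^{m+j},2^{m+j+1}]$ are disjoint. There are therefore only $O(n/2^m)$ clusters that are not small, and we can afford general products for them.

**Small clusters.** Write $F^{(j)}$ for the degree-$j$ part of $F\in R$. For a cluster $v$, a bound $d\le m$ and an element $\alpha\in R$, the procedure $\mathrm{Mul}(v,d,\alpha)$ returns $\alpha F^{(j)}$ for all entries $F$ of the table of $v$ and all $j\le d$.

For $d=0$, it multiplies $\alpha$ by scalars. These scalars are computed in advance for all clusters, with $O(n)$ operations.

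For a single node, it uses Eq. 2. It multiplies $\alpha$ by the factors $1+P(S_j\in D(X))z_j$ one at a time, keeping apart the contributions of each added degree. This takes $O(m^22^m)$ operations.

In all other cases it proceeds as follows.

1. Call $\mathrm{Mul}(u,d,\alpha)$ once for each child $u$ of $v$.
2. Expand each required output into terms $\alpha F_1^{(j_1)}\cdots F_b^{(j_b)}$, with one factor per child and $j_1+\dots+j_b\le d$.
3. For each term, choose a factor of largest degree. Its product with $\alpha$ is known from step 1. Every other factor has degree at most $\lfloor d/2\rfloor$. Multiply these in one at a time, each by a call with bound $\lfloor d/2\rfloor$.
4. Add the terms.

**Theorem 3** *For a polytree with $m$ selectors and conjunctive evidence $E$, all the values $P(X=x,E)$ are computed by a positive circuit of size $n2^{m+O(\log^2m)}$. They are also computed by a circuit with subtraction of size $O(nm^22^m)$.*

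**Proof:** Let $C(v,d)$ be the cost of Mul, in units of $2^m$ operations. Since $b=O(1)$, step 2 produces $m^{O(1)}$ terms. So for some $B=m^{O(1)}$ the base cases cost at most $B$, and otherwise

$$C(v,d)\le B+\sum_{u\text{ child of }v}\bigl(C(u,d)+B\,C(u,\lfloor d/2\rfloor)\bigr).$$

Let $\mu_d$ be the maximum of $C(v,d)/|v|$ over small clusters. The hierarchy under a small cluster has at most $m+1$ levels, and the clusters on one level are disjoint. Expanding the terms $C(u,d)$ down to single nodes gives, for $d\ge1$,

$$\mu_d\le(m+1)B\,(1+\mu_{\lfloor d/2\rfloor}).$$

As $\mu_0\le B$, we get $\mu_m=2^{O(\log^2m)}$.

Call $\mathrm{Mul}(v,m,1)$ for each maximal small cluster $v$. These clusters are disjoint, so their tables cost $O(n2^m\mu_m)$ in total. The other tables cost $O(n/2^m)\cdot O(3^m)$. This proves the first claim. For the second, compute every cluster table by fast subset convolution. □

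**Corollary 1** *With null evidence, all marginals of a DP-singly connected network with $m$ selectors are computed by a positive circuit of size $n^22^{m+O(\log^2m)}$.*

**Proof:** Each node of $A(X)$ other than $X$ has exactly one child in $A(X)$. Hence $A(X)$ induces a polytree. Apply Theorem 3 to it, with $o_i(A(X))$ in place of $P(S_i=\perp)$, and repeat for every $X$. □

### 4.2 Lower bound

The factor $2^{O(\log^2m)}$ in Theorem 3 cannot be replaced by a polynomial in $m$. For large $m$, set

$$\ell=\lfloor\tfrac14\log_3m\rfloor,\quad L=3^\ell,\quad k=\lfloor m/L\rfloor,\quad r=m-kL,\quad h=\lceil m^{1/3}\rceil,\quad q=3^{2h}.$$

A *module of rank 0* is a block of $k$ slots, with their AND as its output. A *module of rank $e\ge1$* is built on a complete ternary tree of height $2h$, with arcs directed toward the top. The $q$ leaves, called *ports*, are the outputs of $q$ disjoint modules of rank $e-1$, called its *submodules*.

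A *tripod* is a set of three ports lying in the three different branches of one tree node of depth less than $h$. That node is the *fork* of the tripod. Any two ports of a tripod have the fork as their lowest common ancestor in the ternary tree.

The module outputs 1 exactly when all three ports of some tripod have value 1. Three-valued nodes suffice for this. An inner node takes value 2 if its depth is less than $h$ and all three incoming values are nonzero. Otherwise it takes the largest incoming value. A final output node tests whether the top node has value 2.

The network consists of one module of rank $\ell$, an extra block of $r$ slots if $r>0$, and a query that is the AND of their outputs. It is a polytree with at most $2mq^\ell$ nodes.

It is also a slot network. A shape chooses a tripod in the top module, then a tripod in each of the three chosen submodules, and so on, and it includes the extra block. It has $kL+r=m$ slots, of which exactly $k3^e$ lie in each module of rank $e$ that it meets.

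**Theorem 4** *For all sufficiently large $m$ and all $n\ge2^{\sqrt m}$, there is an $n$-node polytree, with in-degree and domain size at most 3 and deterministic CPTs, for which every stable circuit computing the null-evidence marginals has size $n2^{m+\Omega(\log^2m)}$.*

The proof is in the Appendix. Its idea is that a gate can cover nearly a $2^{-m}$ fraction of the bijections only by cutting the selectors almost exactly in half. All ternary digits of $1/2$ equal 1. A cut that follows a single path down the modules must therefore separate the other two legs of a tripod at every rank. This fixes $\ell$ forks, each of which had $h$ possible depths.

## 5. Discussion

### 5.1 Algorithms covered by the bounds

Variable elimination and join-tree propagation yield positive circuits when they are run without division. The same holds for the sum-product forms of the frameworks that [7] proposes for exploiting mutual exclusion: recursive conditioning [4] on partitions of each selector's states, symbolic factoring [3], and contextual factors [14].

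Theorems 2 and 4 apply to all of these, provided that the sequence of operations does not depend on the numerical priors. The method may spend unlimited time analysing the graph and the CPTs. Allowing any finite approximation factor does not weaken the bounds.

The theorems also measure the price of accuracy. For $m=\lceil\log_{3/2}n\rceil$, stable circuits for the networks of Theorem 2 are larger than the circuits with subtraction of Theorem 1 by a factor $n/\log^{O(1)}n$.

### 5.2 Related work

The problem and the prediction $nK^m$ are from [7]. Theorem 1 is a direct combination of their propagation scheme with subset convolution [2]. The contributions of this paper are Theorems 2, 3 and 4.

The closest earlier lower bound is that of Jerrum and Snir [10], who showed that a monotone circuit for the $m\times m$ permanent needs $m(2^{m-1}-1)$ multiplications. The marginal of a single block of $m$ slots is a permanent, so their result accounts for the base 2. It does not distinguish the two topologies. Likewise, the cost of an isolated subset convolution does not settle the question, since Theorem 3 avoids that cost on polytrees.

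Lemma 1 adapts standard methods: the decomposition of monotone circuits due to Hyafil [9] and Valiant [16], and the passage to lowest-order terms in [10]. See [11] for a later account. The observation that numerical stability can impose monotone lower bounds goes back to Miller [12], and rounding models of the kind used here are surveyed in [6]. Eq. 7 is the familiar rectangle bound for the inner product function.

In Theorem 3, handling the largest factor first is the idea behind register allocation for expression trees [15]. Theorem 4 borrows from Hrubeš and Yehudayoff [8] the idea that the digits of the size of a cut in a tree can force many crossings. They used it to separate monotone branching programs from monotone circuits. Here the domains are bounded, the information that must be remembered is the position of each fork, and the bound applies to circuits.

### 5.3 Possible generalizations

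The lower bounds do not cover division, branching on numerical values, or sampling with additive error. We do not know whether unrestricted algorithms can attain $K<2$ on DP-singly connected networks.

Within our model, Theorems 1 and 2 agree up to a polynomial in $m$ when $n\ge(3/2)^m$. For smaller $n$, a factor $2^{O(\log^2m)}$ remains undetermined. Dependent selectors are not treated here.

## 6. Summary

The predicted cost $nK^m$ is attainable for independent selectors on networks of bounded in-degree and domain size. For stable circuits, the best base depends on the topology. On DP-singly connected networks with null evidence it is exactly 3, and the better of shared propagation and separate evaluation is nearly optimal for all $n\ge10m$. On polytrees with conjunctive evidence every base above 2 is attainable, and the optimal cost per node in large networks is $2^{m+\Theta(\log^2m)}$.

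## Appendix

**Proof of Lemma 1:** Associate with each gate $g$ a family $\Pi(g)$ of multisets of atoms. The CPT entries are fixed, and are treated as constants.

- The constant 0 has the empty family.
- A nonzero constant has the family $\{\emptyset\}$. So does an input $P(S_i\in\mathcal A)$ with $\perp\in\mathcal A$.
- Any other input $P(S_i\in\mathcal A)$ has one singleton for each atom of $S_i$ in $\mathcal A$.
- A $+$ or $-$ gate has the union of the families of its operands.
- A $\times$ gate has all multiset sums of one member from each operand's family.

*Orders of vanishing.* Give each atom a weight $\omega\in\{1,2\}$ and probability $\varepsilon^\omega$, and put the remaining mass on $\perp$. This is legal for small $\varepsilon>0$. The rounded value of a gate $g$ is a polynomial in $\varepsilon$ whose coefficients are polynomials in the $\delta$'s. We claim that its order in $\varepsilon$ is the least weight of a member of $\Pi(g)$, both being infinite for the empty family.

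This is clear for inputs, and orders add at a product. Consider a sum or difference of gates $u$ and $v$ with nonzero polynomials, where $v$ is later in topological order. The lowest coefficient of $v$ is a nonzero multiple of $1+\delta_v$, whereas that of $u$ does not involve $\delta_v$. They cannot cancel, which proves the claim.

Let $\Pi_Y$ be the family at the output for a query $Y$ that has explanations. By stability, this output is not identically zero. Choose admissible $\delta$'s at which its lowest coefficient is nonzero, and let $\varepsilon\to0$. Stability and Eq. 1 give

$$\min_{N\in\Pi_Y}\omega(N)=\min_{\xi\text{ explains }Y}\omega(\xi)\qquad\text{for every }\omega.\tag{8}$$

Taking $\omega\equiv1$ shows that all members of $\Pi_Y$ have size at least $m$.

Let $N\in\Pi_Y$ have size $m$. Give weight 1 to its atoms and weight 2 to all others. By Eq. 8, some explanation of $Y$ uses only atoms of $N$. That explanation has $m$ distinct atoms, so they form $N$.

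Conversely, given an explanation of $Y$, give weight 1 to its atoms only. By Eq. 8, some member of $\Pi_Y$ has size $m$ and uses only these atoms. By the previous paragraph its atoms are distinct, so it uses them all. Thus the members of $\Pi_Y$ of size $m$ are exactly the atom sets of the explanations of $Y$.

*The classes.* For an explanation $\xi$ of $Y$, walk back from the output gate. Maintain a gate $g$ and a decomposition $N+C$ of the atoms of $\xi$ such that

$$N\in\Pi(g),\qquad |N|>m/2,\qquad C+N'\in\Pi_Y\ \text{ for all }N'\in\Pi(g).$$

Initially $C$ is empty. At a $+$ or $-$ gate, move to an operand whose family contains $N$. At a product, write $N=N_1+N_2$, with $N_a$ in the family of operand $a$. If some $|N_a|>m/2$, move to that operand and add the other multiset to $C$. Otherwise stop.

The members of an input's family have size at most $1\le m/2$, so the walk stops at a product. Assign $\xi$ to the class of that gate. Its parts are $N_1$, $N_2$, and $C$ together with the name $Y$. Each has at most $m/2$ atoms.

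*(a)* Let $\xi,\xi'$ be in one class. Then $N_1'+N_2+C\in\Pi_Y$, so $|N_1'|\ge|N_1|$. By symmetry the sizes are equal. The same holds for the second parts, and hence for the third. Replacing any part therefore gives a member of size $m$ of the family of the query named in the third part. This is an explanation.

*(b)* Each selector occurs exactly once in an explanation. By (a), $\xi_a$ and $\xi'_a$ contain the same selectors.

For the estimate, order the sizes so that $t_1\ge t_2\ge t_3$, and put $\tau_a=t_a/m$. The term with exponents $(t_1,t_2,t_3)$ is the largest of the at most $(m+1)^2$ terms in the expansion of $(\tau_1+\tau_2+\tau_3)^m=1$. Hence $\Lambda\ge2^{mH(\tau)}/(m+1)^2$, where $H$ is entropy in bits. As $\tau_1\le1/2$, the point $\tau$ lies in the triangle with vertices $(\frac12,\frac12,0)$, $(\frac12,\frac14,\frac14)$ and $(\frac13,\frac13,\frac13)$. The inequality $H(\tau)\ge1+\tau_3$ holds at these vertices, and so throughout by concavity.

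*(c)* Suppose that a block is divided in $\xi$, and fix $a$. The two parts other than $\xi_a$ contain some slot of the block. After replacing $\xi_a$ by $\xi'_a$, we have an explanation that meets the block, and thus uses each of its slots exactly once. So $\xi'_a$ and $\xi_a$ contain the same slots of the block.

*(d)* The divided blocks are fixed by (c), and every other block has three possible parts. Once the distribution of the slots is fixed, the bijection must map the selectors of each part onto the slots of that part. A fraction $1/\Lambda$ of the bijections do so.

*(e)* Exchange a part with the most atoms. This part contains atoms, and so does the rest. Members from different networks would give an explanation with slots in both, which is impossible. □

**Proof of Theorem 4:** Draw a random explanation in the network of Section 4.2 as follows. In the top module, choose the depth of the fork uniformly from $\{0,\dots,h-1\}$. Choose a uniform node at that depth, and a uniform port in each of its three branches. Continue independently in the three chosen submodules. Finally, choose a uniform bijection.

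Consider one chosen module. For a given port and a given depth $u<h$,

$$\Pr[\text{the port is chosen and the fork has depth }u]=\frac1h\,3^{-u}\,3^{-(2h-u-1)}=\frac3{hq}.\tag{9}$$

A given port is therefore chosen with probability $3/q$. Two given ports determine the fork, and each branch of a fork has at least $3^h$ ports. Hence

$$\Pr[\text{two given ports are both chosen}]\le\frac3q\,3^{-h}.\tag{10}$$

We show that every class $\mathcal C$ of Lemma 1 satisfies

$$\Pr[\mathcal C]\le3(m+1)^2\,2^{-m}\left(\frac6{hq}\right)^{\ell}.\tag{11}$$

Renumber the parts so that $t_1\ge t_2\ge t_3$. A shape has at most $L+1$ blocks. We will use the estimates $r<L\le m^{1/4}$, $k=\Omega(m^{3/4})$ and $\ell\log(hq)=O(m^{1/3}\log m)$.

*Case 1: $t_3\ge k/4$.* By (b) and (d),

$$\Pr[\mathcal C]\le3^{L+1}(m+1)^2\,2^{-m-k/4}.$$

This implies Eq. 11 for large $m$.

*Case 2: $t_3<k/4$.* For a member $\xi$ and a module $G$ of rank $e$, let $c(G)$ be the number of slots of $G$ in $\xi_1$. Call $G$ *split* if $0<c(G)<k3^e$.

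Suppose that $G$ is split in $\xi$, and let $\xi'$ be another member. Replacing $\xi_1$ by $\xi_1'$ gives an explanation that meets $G$, and so has exactly $k3^e$ slots there. Thus $\xi'$ has the same value $c(G)$. The split modules and their counts are therefore common to the whole class.

Call $G$ *halved* if

$$k\,\frac{3^e-1}2<c(G)<k\,\frac{3^e+1}2.$$

We have $m/2-k/8<t_1\le m/2$, and the top module has count between $t_1-r$ and $t_1$. This count differs from $kL/2$ by at most $k/8+r/2$, which is less than $k/2$ for large $m$. So the top module is halved.

In particular its count is not a multiple of $k$, and some module $G_0$ of rank 0 is split. Let $G_0\subset G_1\subset\dots\subset G_\ell$ be the modules containing it. They are all split, and every member of $\mathcal C$ meets them all.

*Case 2a: some $G_e$ has a split submodule other than $G_{e-1}$.* Every member meets this submodule as well as the whole chain. By Eq. 10, a random shape does so with probability at most $(3/q)^\ell3^{-h}$. By (b) and (d),

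$$\Pr[\mathcal C]\le(3/q)^\ell\,3^{L+1-h}\,(m+1)^2\,2^{-m}.$$

For large $m$ we have $3^{L+1-h}\le h^{-\ell}$, which gives Eq. 11.

*Case 2b: for every $e\ge1$, the only split submodule of $G_e$ is $G_{e-1}$.* A member meets two other submodules of $G_e$. In each of them, either all or none of the member's slots belong to part 1. Hence

$$c(G_e)=c(G_{e-1})+i\,k3^{e-1},\qquad i\in\{0,1,2\},\qquad0<c(G_{e-1})<k3^{e-1}.$$

If $G_e$ is halved, then $k3^{e-1}<c(G_e)<2k3^{e-1}$. This forces $i=1$, and then $G_{e-1}$ is halved too. By downward induction, $i=1$ at every rank. So every member has, in each $G_e$, one submodule that contributes only to part 1 and one that contributes nothing to part 1.

Take members $\xi,\xi'$ and a rank $e\ge1$. Name three ports of $G_e$:

- $y$ is the port of $G_{e-1}$;
- $x'$ is the port of the submodule that contributes only to part 1 in $\xi'$;
- $z$ is the port of the submodule used by $\xi$ that contributes nothing to part 1.

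The explanation obtained by replacing $\xi_1$ with $\xi'_1$ uses all three. They are distinct, since $x'=z$ would put $2k3^{e-1}$ atoms in one submodule. They therefore form a tripod, and the lowest common ancestor of $x'$ and $y$ equals that of $z$ and $y$. The former is the fork of $\xi'$ in $G_e$, and the latter is the fork of $\xi$.

Thus all members have the same forks in $G_1,\dots,G_\ell$. By Eq. 9, a random shape uses the chain with these forks with probability at most $(3/(hq))^\ell$.

It remains to bound $\nu$ for such a shape. At each rank there are two choices for the submodule that goes to part 1. The divided blocks are fixed by (c). Every remaining block of $k$ slots lies in part 2, since $t_3<k$. The extra block allows at most three choices. So $\nu\le3\cdot2^\ell$, and (b) and (d) give Eq. 11.

*Conclusion.* For large $m$ we have $2mq^\ell\le2^{\sqrt m}\le n$. Take $\lfloor n/(2mq^\ell)\rfloor$ disjoint copies of the network, and pad with isolated nodes. By (e) and Eq. 11, the number of multiplication gates is at least

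$$\frac n{4mq^\ell}\cdot\frac{2^m}{3(m+1)^2}\left(\frac{hq}6\right)^{\ell}=\frac{n2^m\,(h/6)^\ell}{12m(m+1)^2}.$$

Both $\ell$ and $\log(h/6)$ are $\Theta(\log m)$, so this is $n2^{m+\Omega(\log^2m)}$. □
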